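\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Eqmark}[2]{\stackrel{(#1)}{#2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\def\vzero{{\bm{0}}}
\def\ve{{\bm{e}}}
\def\vu{{\bm{u}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\vz{{\bm{z}}}

\title{Local (S)GD for Logistic Regression with Any Stepsizes:\\ The Price of a Second Local Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large stepsizes accelerate Local Gradient Descent on separable logistic regression, but the known guarantee starts only after a number of rounds proportional to the number of clients $M$. We show that once clients take $K \geq 2$ local steps, a factor of $M$ is lost under every stepsize schedule. For Local GD, we give a four-dimensional dataset with margin $\gamma$ on which every schedule needs $\Omega(M/\gamma^2)$ rounds to classify all points, although GD ($K=1$) with a constant stepsize reaches any positive loss in five rounds. For Local SGD, we give one distribution, shared by all clients, on which every adaptive schedule has error $\Omega(1/(\gamma^2 KR))$ after $R$ rounds, for all $M$ and for $1/\gamma^2 \leq R \leq e^{c/\gamma^2}$. So $M$ machines do no better than one, whereas $K=1$ has linear speedup. A server stepsize $\rho \in [1,M]$ divides both lower bounds by $\rho$, and we match both up to logarithmic factors.
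\end{abstract}

\section{Introduction}
Local steps and large stepsizes are two simple ways to save communication in distributed training. Logistic regression with separable data is one of the few problems where they have been analyzed together. On one machine, a large constant stepsize improves the rate of Gradient Descent (GD) from $1/R$ to $1/R^2$ \citep{wu2024large}, and a well chosen schedule reaches any positive loss in $\mathcal{O}(1/\gamma^2)$ steps, where $\gamma$ is the margin \citep{zhang2025minimax}. For $M$ clients with $n$ points each, \citet{crawshaw2025constant} proved that Local GD converges for every stepsize $\eta$ and every number of local steps $K$, and that tuning them gives loss $\widetilde{\mathcal{O}}(M/(\gamma^5 R^2))$ once $R \geq \widetilde{\Omega}(Mn/\gamma^2 + KM/\gamma^3)$.

Their guarantee depends on $\eta$ and $K$ essentially through $\eta K$, and in their experiments local steps appear to make training more stable. They ask whether the guarantee can be improved until Local GD matches or dominates GD, and they propose extending it to Local SGD. To find the limits of such improvements, we give the algorithm complete freedom over its stepsize in each round and ask:
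\begin{center}
\textbf{\textit{Does any stepsize schedule let Local (S)GD with $K \geq 2$\\ keep the benefit that large stepsizes give when $K=1$?}}
\end{center}
Existing lower bounds do not decide this. Those for Local SGD use other objectives and restricted stepsizes \citep{woodworth2020local, glasgow2022sharp, qin2022faster, patel2024limits}. Those for constant stepsize GD on logistic regression \citep{tyurin2025logistic, crawshaw2026tight} disappear when the stepsize is allowed to vary.

\begin{table}[t]
\caption{Worst-case bounds for separable logistic regression, omitting constants and logarithmic factors. Ordinary model averaging is $\rho=1$; rows without $\rho$ use ordinary averaging. $(a)$ For an averaged iterate. $(b)$ From their Theorem 4.2 with $\eta=1$. $(c)$ For $R \geq \widetilde{\Omega}(1/\gamma^2)$. $(d)$ For $1/\gamma^2 \leq R \leq e^{c/\gamma^2}$.}
\label{tab:main}
\begin{center}
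\begin{tabular}{@{}llll@{}}
\toprule
& Stepsize & Type & Bound \\
\midrule
\multicolumn{4}{@{}l}{\emph{Rounds to classify all $Mn$ training points}} \\
GD \citep{crawshaw2026tight} & large, constant & lower & $Mn/\gamma$ \\
GD \citep{zhang2025minimax}$^{(a)}$ & adaptive & upper & $1/\gamma^2$ \\
Local GD \citep{crawshaw2025constant}$^{(b)}$ & constant & upper & $Mn/\gamma^2 + KM/\gamma^3$ \\
Local GD, $K \geq 2$ (Theorem \ref{thm:gd_lower}) & any schedule & lower & $M/(\rho\gamma^2)$ \\
Local GD (Theorem \ref{thm:gd_upper}) & adaptive & upper & $M/(\rho\gamma^2)$ \\
\midrule
\multicolumn{4}{@{}l}{\emph{Population error after $R$ rounds, identical clients}} \\
Local SGD, $K = 1$ (Theorem \ref{thm:sgd_upper})$^{(c)}$ & adaptive & upper & $1/(\gamma^2 MR)$ \\
Local SGD, $K \geq 2$ (Theorem \ref{thm:sgd_lower})$^{(d)}$ & any schedule & lower & $1/(\rho\gamma^2 KR)$ \\
Local SGD (Theorem \ref{thm:sgd_upper})$^{(c)}$ & adaptive & upper & $1/(\rho\gamma^2 KR)$ \\
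\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Contributions}
We prove that the answer is no, and that the second local step costs a factor of $M$ (Table \ref{tab:main}). Our first result is a single dataset on which constant stepsize GD finishes in five rounds, while Local GD with $K \geq 2$ needs $\Omega(M/\gamma^2)$ rounds even if the stepsize and the number of local steps of every round are tuned to the dataset. It follows that for $\Theta(M/\gamma^2)$ rounds, no schedule improves the worst-case rate $1/(\gamma^2 R)$ that the small stepsize $\eta = 1/K$ already gives, apart from logarithmic factors.

Our second result shows that heterogeneity is not needed. When all clients sample from the same separable distribution, Local SGD with $K \geq 2$ has no parallel speedup at all in the worst case. This holds for any number of machines and for schedules that know the distribution and adapt to the past.

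Finally, we prove matching upper bounds for every server stepsize $\rho \in [1,M]$. Up to logarithmic factors, the worst-case speedup of Local SGD is $M$ when $K=1$, and it is $\rho$ when $K \geq 2$.

\paragraph{Organization}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:setup} defines the algorithms. Section \ref{sec:analysis} states the results and explains the constructions, and Section \ref{sec:discussion} discusses their scope. The appendices contain complete proofs.

\paragraph{Notation}
We write $[n] = \{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\ve_0, \ve_1, \ldots$ for the standard basis. The symbols $\mathcal{O}, \Omega, \Theta$ hide universal constants, and a tilde also hides logarithmic factors. The letter $c$ without a subscript denotes a small universal constant.

\section{Related Work} \label{sec:related}

\paragraph{Lower Bounds for Local SGD}
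For smooth convex objectives with gradient noise and identical clients, Local SGD has linear speedup once $R$ is large enough \citep{stich2019local, woodworth2020local}. The constant stepsize lower bounds of \citet{woodworth2020local} and \citet{glasgow2022sharp} already contain a term that is independent of $M$ and arises only for $K \geq 2$. That term is driven by noise at the optimum and is of lower order as $R$ grows. In our problem there is no label noise, and the speedup is lost in the leading term. Lower bounds for heterogeneous objectives appear in \citet{woodworth2020minibatch} and \citet{patel2024limits, patel2026smoothness}, and \citet{qin2022faster} treat interpolating models with stepsizes below the inverse smoothness constant. These are worst cases over broad function classes, so they do not constrain logistic regression.

\paragraph{Stepsizes for Logistic Regression}
Following \citet{wu2024large}, the analysis of large constant stepsizes was sharpened by \citet{crawshaw2026tight}, \citet{wen2026tight}, and \citet{gong2026improved}. Growing stepsizes are much faster than constant ones, whether they adapt to the loss \citep{ji2021characterizing, zhang2025minimax} or are fixed in advance \citep{kale2026exponential}. All of these concern $K=1$. The closest papers to ours are \citet{crawshaw2025local}, on Local GD with a two-stage schedule, and \citet{crawshaw2025constant}, on a constant stepsize.

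\paragraph{Parameter Mixing and Extrapolation}
\citet{mcdonald2010distributed} extended the perceptron argument of \citet{novikoff1962} to periodically averaged models, and their upper bound for uniform averaging also carries a factor of $M$. Server stepsizes larger than one were studied by \citet{karimireddy2020scaffold} and by \citet{jhunjhunwala2023fedexp}, who motivate them through extrapolated parallel projections. Our upper bounds combine these ideas with the gradient potential of \citet{wu2024large}, the normalized stepsizes of \citet{ji2021characterizing}, and the per-example comparison of local and global gradients of \citet{crawshaw2025constant}. The new ideas of this paper are in the lower bounds.

\section{Problem Setup} \label{sec:setup}
As in \citet{crawshaw2025constant}, labels are absorbed into the inputs. A data point is a vector $\vx$, and $\vw$ \emph{misclassifies} $\vx$ if $\langle \vw, \vx \rangle \leq 0$. The data \emph{have margin $\gamma$} if there is a unit vector $\vw_*$ such that every point satisfies $\|\vx\| \leq 1$ and $\langle \vw_*, \vx \rangle \geq \gamma$. Let $\ell(s) = \log(1+e^{-s})$, so that $-\ell'(s) = |\ell'(s)| = 1/(1+e^s)$, and define
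\begin{equation}
F(\vw) = \E_\vx\, \ell(\langle \vw, \vx \rangle), \qquad
G(\vw) = \E_\vx\, |\ell'(\langle \vw, \vx \rangle)|, \qquad
\err(\vw) = \Pr\nolimits_\vx(\langle \vw, \vx \rangle \leq 0).
\end{equation}
Note that $F \geq (\log 2) \err$ and $G \geq \err/2$. In particular, a lower bound on the error is also a lower bound on the logistic loss. We consider two versions of Algorithm \ref{alg:local}.

In \textbf{Local GD}, client $m \in [M]$ holds $n$ points, and $\vx$ is uniform over all $Mn$ points. We write $F_m$ and $G_m$ for the averages over client $m$. The batch $\mathcal{B}_{r,k}^m$ is the client's whole dataset.

In \textbf{Local SGD}, $\vx$ follows a distribution $\mathcal{D}$ common to all clients. The batch $\mathcal{B}_{r,k}^m$ is one fresh sample $\vx_{r,k}^m \sim \mathcal{D}$.

\begin{algorithm}[t]
\caption{Local (S)GD with a stepsize schedule and server stepsize $\rho$}
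\label{alg:local}
\begin{algorithmic}[1]
\STATE $\vw_0 \gets \vzero$
\FOR{$r = 0, 1, \ldots, R-1$}
\STATE The schedule chooses $\eta_r > 0$ and $K_r \in \mathbb{N}$
\STATE Each client $m$ sets $\vw_{r,0}^m \gets \vw_r$ and, for $k = 0, \ldots, K_r-1$,
\[
\vw_{r,k+1}^m \gets \vw_{r,k}^m + \frac{\eta_r}{|\mathcal{B}_{r,k}^m|} \sum_{\vx \in \mathcal{B}_{r,k}^m} |\ell'(\langle \vw_{r,k}^m, \vx \rangle)|\, \vx
\]
\STATE $\vw_{r+1} \gets \vw_r + \frac{\rho}{M} \sum_{m=1}^M (\vw_{r,K_r}^m - \vw_r)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{schedule} may choose $(\eta_r, K_r)$ using the problem instance, everything that happened in earlier rounds, and any extra randomness, provided that the samples of round $r$ are drawn independently afterwards. For Local GD, this allows every sequence $(\eta_r, K_r)_{r \geq 0}$. The algorithm of \citet{crawshaw2025constant} is the case of a constant schedule and $\rho = 1$.

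\section{Complexity Analysis} \label{sec:analysis}
Section \ref{sec:statement} gives two lower bounds and the upper bounds that match them. Section \ref{sec:overview} describes the hard instances and the key lemmas, and Section \ref{sec:comparison} compares with $K=1$.

\subsection{Statement of Results} \label{sec:statement}

\begin{theorem} \label{thm:gd_lower}
Let $0 < \gamma \leq 1/40$, $M, n \geq 2$, and $q = 2j/M$ for an integer $1 \leq j \leq M/2$. There is a dataset in $\mathbb{R}^4$ with margin $\gamma$ and the following properties.
\begin{enumerate}
\item[(a)] For every $\rho > 0$ and every schedule with all $K_r \geq 2$, Local GD satisfies
\begin{equation}
\err(\vw_r) \geq \frac{q}{3} \qquad \text{for all } r \leq \frac{1}{4800\, \rho q \gamma^2}.
\end{equation}
The same error bound holds for every convex combination of these iterates.
\item[(b)] With $K = 1$, $\rho = 1$, and a constant stepsize $\eta$, we have $F(\vw_5) \to 0$ as $\eta \to \infty$.
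\end{enumerate}
\end{theorem}

Taking $j=1$ and $\rho=1$, Local GD needs more than $M/(9600\gamma^2)$ rounds to separate data that GD separates in five. The dataset is fixed before the schedule, so tuning on the instance does not help. Other values of $j$ give a lower bound on the rate.

\begin{corollary} \label{cor:rate}
Let $0 < \gamma \leq 1/40$, $n \geq 2$, $\rho = 1$, and $1/\gamma^2 \leq R \leq M/(9600\gamma^2)$. There is a dataset with margin $\gamma$ on which, for every schedule with all $K_r \geq 2$, every convex combination $\bar{\vw}$ of the Local GD iterates $\vw_0, \ldots, \vw_R$ satisfies $F(\bar{\vw}) \geq \Omega(1/(\gamma^2 R))$.
\end{corollary}

The stepsize $\eta = \Theta(1/K)$ already gives loss $\widetilde{\mathcal{O}}(1/(\gamma^2 R))$ \citep{koloskova2020unified, crawshaw2025local}. So acceleration cannot begin before round $\Omega(M/\gamma^2)$ in the worst case. For bounded $n \geq 2$, the assumption $R \geq \widetilde{\Omega}(Mn/\gamma^2)$ in Corollary 4.3 of \citet{crawshaw2025constant} is therefore needed for any accelerated rate, up to logarithmic factors, even if the stepsize may vary.

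In Theorem \ref{thm:gd_lower}, the clients hold different data. In the next theorem they are identical.

\begin{theorem} \label{thm:sgd_lower}
There is a universal constant $c > 0$ such that the following holds. Let $0 < \gamma \leq c$, $\rho \geq 1$, and $T \geq 2$. There is a distribution $\mathcal{D}$ with margin $\gamma$ such that, for all $M, R \geq 1$ and every schedule with all $K_r \geq 2$ and $\sum_{r<R} K_r \leq T$, Local SGD satisfies
\begin{equation}
\min_{0 \leq r \leq R} \err(\vw_r) \geq c \min\left( 1, \frac{1}{\rho \gamma^2 T} \right)
\end{equation}
with probability at least $1 - 8R e^{-c/\gamma^2}$. The same bound holds, with the same probability, for any convex combination of $\vw_0, \ldots, \vw_R$ with nonrandom weights.
\end{theorem}

For $\rho = 1$ and $T = KR$, this is the error rate that the perceptron achieves on one machine with $KR$ samples. Neither the distribution nor the bound depends on $M$. The next two theorems show that both lower bounds are tight up to logarithmic factors.

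\begin{theorem} \label{thm:gd_upper}
Let $K_r = K \geq 1$, $1 \leq \rho \leq M$, and $\eta_r = 1/(3MKG(\vw_r))$. On any dataset with margin $\gamma$, Local GD satisfies $\err(\vw_r) = 0$ for some
\begin{equation}
r \leq \frac{9M (2\log(6Mn) + 3)}{\rho \gamma^2}.
\end{equation}
\end{theorem}

\begin{theorem} \label{thm:sgd_upper}
Let $K_r = K \geq 1$, $1 \leq \rho \leq M$, and $\eta_r = 1/(6(1+Z_r))$, where $Z_r$ is the sum of $|\ell'(\langle \vw_r, \vx \rangle)|$ over $\lceil \rho K \rceil$ extra samples $\vx \sim \mathcal{D}$. Denote $\lambda = \log(\rho KR)$. If $\mathcal{D}$ has margin $\gamma$ and $R \geq 288(\lambda+2)/\gamma^2$, then for $\hat{r}$ uniform on $\{0, \ldots, R-1\}$, Local SGD satisfies
\begin{equation}
\err(\vw_{\hat{r}}) \leq \frac{576 (\lambda+2)}{\rho \gamma^2 KR}
\end{equation}
with probability at least $3/4$.
\end{theorem}

Neither schedule needs to know $\gamma$. Each adds one exchange of a scalar per round, and the second uses at most $K$ extra samples per client in each round.

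\subsection{Proof Overview} \label{sec:overview}
Suppose that a misclassified point $\vx$ is seen by only one client in a round. Averaging divides that client's correction by $M$. When $K=1$, we can compensate by multiplying the stepsize by $M$: the client overshoots, but no gradient is evaluated at its local model. When $K=2$, a gradient is evaluated there.

We add a second point $\vz$, called a \emph{guard}, which is nearly opposite to $\vx$. A long step along $\vx$ makes the guard misclassified, and the next step moves along $\vz$. The large components of the two steps cancel, and we choose the small components so that the averaged model gets worse on $\vx$. Thus short steps are diluted by averaging, and long steps are reversed by the guard. The guard's margin determines which steps are short, and it grows only in proportion to the model, so making the model larger does not help.

\paragraph{Lower Bound for Local GD}
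Let $\delta = 4\gamma \leq 1/10$ and
\begin{equation} \label{eq:gd_instance}
\vx_\pm = \tfrac12 (\pm \ve_0 + \delta \ve_1), \qquad
\vz_\pm = \tfrac12 (\pm \ve_0 - 8\delta \ve_1 + 6\delta \ve_2).
\end{equation}
There are $j$ clients with $\lfloor n/2 \rfloor$ copies each of $\vx_+$ and $\vz_-$, and $j$ clients with $\lfloor n/2 \rfloor$ copies each of $\vx_-$ and $\vz_+$. We call these clients \emph{active}. All remaining points, on all clients, equal $\ve_3$.

If an active client holds $(\vx, \vz)$, then its $k$-th local iterate is $\vw_r + A_k \vx + B_k \vz$ plus a multiple of $\ve_3$, for some $A_k, B_k \geq 0$. The following bound does not involve the stepsize.

\begin{lemma} \label{lem:guard}
Suppose $\langle \vw_r, \vx \rangle \leq 0$ and $4\langle \vw_r, \vz \rangle \leq \sigma$ for some $\sigma \geq 0$. For every $\eta_r > 0$ and $K = K_r \geq 2$,
\begin{equation}
A_K \leq 6 B_K + 3\sigma.
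\end{equation}
\end{lemma}

To classify $\vx_\pm$, the global model must put more than $8$ times as much weight on $\vx_\pm$ as on $\vz_\pm$. Lemma \ref{lem:guard} implies that after $r$ rounds this ratio is at most $6 + \mathcal{O}(\rho q \gamma^2 r)$.

\paragraph{Lower Bound for Local SGD}
With identical clients, we make $\vx$ rare and the guards common. A guard now answers a long step only with constant probability, and it cannot answer the last step of a round. An adaptive schedule can exploit this. By raising the stepsize sharply, it makes all earlier rounds negligible, and it can repeat this until a lucky round occurs. So an argument in expectation is not enough.

We therefore use $d = \Theta(1/\gamma^2)$ types of rare points, so that a few lucky steps repair only a few types. Set
\begin{equation} \label{eq:sgd_params}
\theta = 2^{16}, \qquad d = \left\lfloor \frac{1}{8\gamma^2} \right\rfloor, \qquad \kappa = \frac{3\theta^2}{d}, \qquad p = \min\left( \frac12, \frac{1}{\kappa \rho T} \right),
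\end{equation}
and define, in $\mathbb{R}^{d+2}$ and for each type $i \in [d]$,
\begin{equation} \label{eq:sgd_instance}
\vx_{i,\pm} = \tfrac12 (\pm \ve_0 + \ve_i), \qquad
\vz_\pm = \tfrac12 (\pm \ve_0 + \vu), \qquad
\vu = -\frac{\theta}{d} \sum_{l=1}^d \ve_l + \frac{\theta+1}{\sqrt{d}} \ve_{d+1}.
\end{equation}
The distribution $\mathcal{D}$ gives probability $p/(2d)$ to each \emph{rare point} $\vx_{i,\pm}$ and probability $(1-p)/2 \geq 1/4$ to each guard $\vz_\pm$.

Every vector has a unique representation $\vw = \frac12 (v \ve_0 + \sum_i a_i \ve_i + b \vu)$. Denote $a = \sum_i a_i$ and $W = a + \theta b$. These are linear functions of $\vw$, and we write $b(\vw)$, $W(\vw)$, and so on when the vector is not clear. Call type $i$ \emph{light} at $\vw$ if $a_i \leq W/(4d)$, and call $\vw$ \emph{stuck} if at least $d/2$ types are light.

\begin{lemma} \label{lem:stuck}
Let $\vw$ have $a_1, \ldots, a_d, b \geq 0$. If $\vw$ classifies both guards correctly, then $|v| < \kappa b$, and $\vw$ misclassifies one of $\vx_{i,\pm}$ for each light type $i$. Whether or not it classifies the guards correctly, a stuck $\vw$ has $\err(\vw) \geq p/4$.
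\end{lemma}

We show that the global model stays stuck. Group the steps of each client in round $r$ into $\lfloor K_r/2 \rfloor$ disjoint consecutive pairs. A pair that starts from the local iterate $\vw'$ is \emph{live} if $\vw_r$ is stuck, the client has drawn at most $d/4$ rare points earlier in the round, and $\eta_r \geq 4\kappa b(\vw')$. A live pair is a \emph{hit} if one of its two samples is a guard that is misclassified at the moment it is drawn.

\begin{lemma} \label{lem:hit}
Conditionally on the past, a live pair is a hit with probability at least $p/32$.
\end{lemma}

So when steps are long, hits are about as frequent as rare points, and each hit adds at least $\eta_r/2$ to the client's $b$. To prove concentration with unbounded adaptive stepsizes, we truncate the contribution of each rare point at the level $W/(4d)$. This loses nothing when counting the types that are not light. That level depends on the future, so we start counting when $W$ first reaches $1/16$ of its final value. At that time the level is known up to a constant factor. A union bound over the $R$ possible starting times completes the proof (Appendix \ref{app:sgd_lower}).

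\paragraph{Upper Bounds}
For a fixed $K$, define the \emph{mass} of a step, of a client, of a round, and of the whole run by
\begin{equation}
g_{r,k}^m = \frac{\eta_r}{|\mathcal{B}_{r,k}^m|} \sum_{\vx \in \mathcal{B}_{r,k}^m} |\ell'(\langle \vw_{r,k}^m, \vx \rangle)|, \quad
S_r^m = \sum_{k<K} g_{r,k}^m, \quad
P_r = \frac{\rho}{M} \sum_{m} S_r^m, \quad
Q = \sum_{r<R} P_r.
\end{equation}
A step moves the local model by at most its mass. The perceptron argument bounds the total mass.

\begin{lemma} \label{lem:perceptron}
If the data have margin $\gamma$ and every $g_{r,k}^m \leq 1$, then for every $\lambda \geq 0$,
\begin{equation}
\gamma^2 Q^2 \leq (2\lambda+1) Q + \rho K e^{-\lambda} \sum_{r<R} \eta_r + \sum_{r<R} \|\vw_{r+1} - \vw_r\|^2.
\end{equation}
\end{lemma}

Both schedules keep local movement small, which gives $Q \leq \widetilde{\mathcal{O}}(1/\gamma^2)$ (in expectation for Local SGD). Each round that starts from a poor model uses up a definite amount of this mass, so there cannot be many such rounds.

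\subsection{Comparison to the Single-Step Case} \label{sec:comparison}
When $K=1$, Algorithm \ref{alg:local} depends on $\rho$ and $\eta_r$ only through $\rho \eta_r$. Ordinary averaging with stepsize $M\eta_r$ then has the guarantees that Theorems \ref{thm:gd_upper} and \ref{thm:sgd_upper} give for $\rho = M$. These are $\widetilde{\mathcal{O}}(1/\gamma^2)$ rounds for GD, in line with \citet{ji2021characterizing} and \citet{zhang2025minimax}, and error $\widetilde{\mathcal{O}}(1/(\gamma^2 MR))$ for SGD. Viewing the $MK$ samples of a round as $MK$ clients, Minibatch SGD has error $\widetilde{\mathcal{O}}(1/(\gamma^2 MKR))$. For every $K \geq 2$, this beats the worst case of ordinary Local SGD by a factor of $\widetilde{\Omega}(M)$ with the same number of gradients.

Constant stepsize GD can also have a long initial phase, of length $\Omega(Mn/\gamma)$ for large $\eta$ \citep{crawshaw2026tight}. The two delays have different causes. The delay of GD is removed by varying the stepsize. The delay of Local GD persists under every schedule, and it occurs on data where constant stepsize GD has none. In particular, the choices $(\eta, K)$ and $(\eta K, 1)$ can behave very differently in the initial phase, although they have the same product.

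\section{Discussion} \label{sec:discussion}
We have determined, up to logarithmic factors, what the best stepsize schedule achieves in the worst case on two tasks: separating the training data with Local GD, and minimizing the population error with Local SGD.

\paragraph{Role of the Server Stepsize}
Local steps are not wasted in our bounds, since the error $1/(\rho\gamma^2 KR)$ improves linearly with $K$. What is lost is the benefit of having many machines. That benefit requires an effective stepsize of order $M$, and with $K \geq 2$ this factor has to be applied after averaging. Linear speedup is possible with $\rho = M$ and impossible unless $\rho \geq \widetilde{\Omega}(M)$.

\paragraph{Scope of the Lower Bounds}
Theorems \ref{thm:gd_lower}(a) and \ref{thm:sgd_lower} use only two properties of the loss: $0 \leq -\ell' \leq 1$, and $-\ell'(s) \geq 1/2$ for $s \leq 0$. They therefore also hold for hinge and perceptron updates. They assume zero initialization and a stepsize that is shared by all clients and all steps of a round. Some such assumption on stepsizes is necessary, since a vanishing second step recovers $K=1$. The constants in Theorem \ref{thm:sgd_lower} are far from optimized, and the theorem says nothing when $R$ is exponentially large in $1/\gamma^2$.

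\paragraph{Future Extensions}
Theorem \ref{thm:gd_lower} shows that Local GD cannot match GD on every dataset, but it concerns only the first $\Theta(M/\gamma^2)$ rounds. It does not address the question of \citet{crawshaw2025constant} whether local steps give a rate faster than $R^{-2}$ afterwards. It would also be interesting to know whether clipping the local updates or adding control variates can replace the server stepsize, and whether guards arise naturally when training neural networks.

\newpage
\appendix

\section{Proofs of Main Results} \label{app:proofs}

\subsection{Proof of Theorem \ref{thm:gd_lower} and Corollary \ref{cor:rate}}
We use the dataset of \eqref{eq:gd_instance}. Since $\delta \leq 1/10$, all points have norm at most $1$. The vector $2\ve_1 + 3\ve_2 + \delta\ve_3$ has norm at most $4$, and its inner product with each of $\vx_\pm, \vz_\pm, \ve_3$ is $\delta$. So the dataset has margin $\delta/4 = \gamma$. Denote $\nu = \lfloor n/2 \rfloor / n \geq 1/3$. The point $\ve_3$ is orthogonal to $\vx_\pm$ and $\vz_\pm$, so it never affects their margins.

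\begin{proof}[Proof of Lemma \ref{lem:guard}]
Let $h = \nu \eta_r$. We have $A_0 = B_0 = 0$ and
\begin{equation}
A_{k+1} - A_k = h\, |\ell'(\langle \vw_{r,k}^m, \vx \rangle)|, \qquad
B_{k+1} - B_k = h\, |\ell'(\langle \vw_{r,k}^m, \vz \rangle)|.
\end{equation}
Each increment lies in $[0,h]$, and it is at least $h/2$ if the corresponding point is misclassified. Since $4\langle \vx, \vz \rangle = -1 - 8\delta^2 \leq -1$ and $4\|\vz\|^2 = 1 + 100\delta^2 \leq 2$,
\begin{equation} \label{eq:guard_margin}
4 \langle \vw_{r,k}^m, \vz \rangle \leq \sigma - A_k + 2B_k.
\end{equation}
Call a step $k \in \{0, \ldots, K-1\}$ \emph{free} if $A_k \leq \sigma + 2B_k$. Step $0$ is free. At a step that is not free, \eqref{eq:guard_margin} shows that $\vz$ is misclassified, so
\begin{equation} \label{eq:not_free}
A_{k+1} - A_k \leq h \leq 2(B_{k+1} - B_k).
\end{equation}
Let $l$ be the last free step. Then
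\begin{equation} \label{eq:guard_inter}
A_K \Eqmark{i}{\leq} A_l + h + 2(B_K - B_{l+1}) \Eqmark{ii}{\leq} \sigma + 2B_K + h,
\end{equation}
where $(i)$ applies \eqref{eq:not_free} to the steps after $l$, and $(ii)$ uses that $l$ is free and $B_l \leq B_{l+1}$.

It remains to bound $h$. Since $\vx$ is misclassified at the start of the round, $h \leq 2A_1$. Since $K \geq 2$, step $1$ exists. If it is free, then $h \leq 2A_1 \leq 2\sigma + 4B_1$. If not, then $h \leq 2B_2$ by \eqref{eq:not_free}. In both cases $h \leq 2\sigma + 4B_K$, and \eqref{eq:guard_inter} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd_lower}]
Let $\bar{\vx} = (\vx_+ + \vx_-)/2$ and $\bar{\vz} = (\vz_+ + \vz_-)/2$. The two kinds of active clients are exchanged by the reflection $\ve_0 \mapsto -\ve_0$. So if $\vw_r$ is orthogonal to $\ve_0$, all active clients have the same coefficients $A_k, B_k$, and $\vw_{r+1}$ is again orthogonal to $\ve_0$. By induction, $\vw_r$ equals $\alpha_r \bar{\vx} + \beta_r \bar{\vz}$ plus a multiple of $\ve_3$, where $\alpha_0 = \beta_0 = 0$ and
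\begin{equation} \label{eq:gd_recursion}
\alpha_{r+1} = \alpha_r + \rho q A_{K_r}, \qquad \beta_{r+1} = \beta_r + \rho q B_{K_r}.
\end{equation}
Both sequences are nondecreasing. The margins are
\begin{equation} \label{eq:gd_margins}
4\langle \vw_r, \vx_\pm \rangle = \delta^2 (\alpha_r - 8\beta_r), \qquad
4\langle \vw_r, \vz_\pm \rangle = \delta^2 (100\beta_r - 8\alpha_r).
\end{equation}

\emph{Part (a).} Let $\epsilon = 300 \rho q \delta^2 = 4800 \rho q \gamma^2$. We prove by induction that
\begin{equation} \label{eq:ratio}
\alpha_r \leq (6 + \epsilon r) \beta_r \qquad \text{for all } r \leq 1/\epsilon.
\end{equation}
This holds for $r=0$. If it holds for some $r \leq 1/\epsilon$, then $\alpha_r \leq 7\beta_r$, so $\vw_r$ misclassifies $\vx_\pm$ by \eqref{eq:gd_margins}. Lemma \ref{lem:guard} therefore applies with $\sigma = 100\delta^2\beta_r$, and
\begin{equation}
\alpha_{r+1} \Eqmark{i}{\leq} \alpha_r + 6(\beta_{r+1} - \beta_r) + \epsilon \beta_r \Eqmark{ii}{\leq} (6 + \epsilon(r+1)) \beta_{r+1},
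\end{equation}
where $(i)$ uses the lemma and \eqref{eq:gd_recursion}, and $(ii)$ uses the inductive hypothesis and $\beta_r \leq \beta_{r+1}$. This proves \eqref{eq:ratio}. Hence $\langle \vw_r, \vx_\pm \rangle \leq 0$ for all $r \leq 1/\epsilon$, and the same holds for convex combinations. The copies of $\vx_\pm$ form a fraction $\nu q \geq q/3$ of the dataset.

\emph{Part (b).} Let $\mu = q\nu\eta/2$. With $K = \rho = 1$, \eqref{eq:gd_recursion} becomes
\begin{equation}
\alpha_{r+1} = \alpha_r + 2\mu\, |\ell'(\langle \vw_r, \vx_+ \rangle)|, \qquad
\beta_{r+1} = \beta_r + 2\mu\, |\ell'(\langle \vw_r, \vz_+ \rangle)|.
\end{equation}
We claim that $(\alpha_r, \beta_r)/\mu \to (2r-1, 1)$ as $\eta \to \infty$, for $1 \leq r \leq 5$. For $r=1$ we have $\alpha_1 = \beta_1 = \mu$. If the claim holds for some $r \leq 4$, then \eqref{eq:gd_margins} gives $\langle \vw_r, \vx_+ \rangle \to -\infty$ and $\langle \vw_r, \vz_+ \rangle \to +\infty$, which gives the claim for $r+1$.

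For $r=5$, the limit is $(9,1)$. Since $9 - 8 > 0$ and $100 - 72 > 0$, both margins in \eqref{eq:gd_margins} tend to $+\infty$. If $\ve_3$ occurs in the dataset, then $\langle \vw_5, \ve_3 \rangle \geq \langle \vw_1, \ve_3 \rangle \geq \eta/(2Mn) \to \infty$. So $F(\vw_5) \to 0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $j = \lfloor M/(9600\gamma^2 R) \rfloor$. The assumptions on $R$ give $1 \leq j \leq M/2$, and $1/(9600\gamma^2 R) \leq q \leq 1/(4800\gamma^2 R)$. So Theorem \ref{thm:gd_lower}(a) covers $\vw_0, \ldots, \vw_R$, and $F(\bar{\vw}) \geq (\log 2)\, q/3 \geq \Omega(1/(\gamma^2 R))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd_lower}} \label{app:sgd_lower}
We use the distribution of \eqref{eq:sgd_params} and \eqref{eq:sgd_instance}, and assume $\gamma \leq 2^{-18}$. Then $d \geq 2\theta^2$ and $d \geq 1/(16\gamma^2)$. Also
\begin{equation}
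\|\vu\|^2 = \frac{\theta^2 + (\theta+1)^2}{d} \leq \kappa \leq \frac32,
\end{equation}
so all points have norm at most $1$. The vector $\sum_{i=1}^d \ve_i + \sqrt{d}\,\ve_{d+1}$ has norm $\sqrt{2d}$ and inner product $1/2$ with every point. Since $1/\sqrt{8d} \geq \gamma$, the distribution has margin $\gamma$.

For $b \geq 0$, the margins of $\vw = \frac12 (v\ve_0 + \sum_i a_i \ve_i + b\vu)$ satisfy
\begin{equation} \label{eq:sgd_margins}
4\langle \vw, \vx_{i,\pm} \rangle = \pm v + a_i - \frac{\theta b}{d}, \qquad
4\langle \vw, \vz_\pm \rangle \leq \pm v - \frac{\theta a}{d} + \kappa b.
\end{equation}
A local step adds $g$ times the sampled point, where $0 \leq g \leq \eta_r$, and $g \geq \eta_r/2$ if the point is misclassified. A step on $\vx_{i,\pm}$ adds $g$ to $a_i$, and a step on $\vz_\pm$ adds $g$ to $b$. Either step adds $\pm g$ to $v$ and changes nothing else. So $a_1, \ldots, a_d$, $b$, and $W$ are nonnegative and nondecreasing, both along each local trajectory and along the global iterates.

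We reveal the samples round by round and, within a round, client by client. ``The past'' refers to this order and includes the choices already made by the schedule.

\begin{proof}[Proof of Lemma \ref{lem:stuck}]
If both guards have positive margin, \eqref{eq:sgd_margins} gives $|v| + \theta a/d < \kappa b = 3\theta^2 b/d$. So $|v| < \kappa b$ and $a < 3\theta b$, and hence $W < 4\theta b$. A light type then has $a_i \leq W/(4d) < \theta b/d$. By \eqref{eq:sgd_margins}, $\vx_{i,\pm}$ is misclassified for a sign with $\pm v \leq 0$.

A stuck $\vw$ therefore misclassifies either a guard, which has probability at least $1/4$, or at least $d/2$ rare points, which have total probability at least $p/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Whether a pair is live is determined by the past. Consider a live pair that starts from $\vw'$. If $\vw'$ misclassifies a guard, then the first sample is that guard with probability at least $1/4$, and we are done.

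Otherwise, Lemma \ref{lem:stuck} and liveness give $|v(\vw')| < \kappa b(\vw') \leq \eta_r/4$. At least $d/2 - d/4 = d/4$ types are light at $\vw_r$ and have not been drawn by this client in this round. For these types,
\begin{equation}
a_i(\vw') = a_i(\vw_r) \leq \frac{W(\vw_r)}{4d} \leq \frac{W(\vw')}{4d},
\end{equation}
so they are light at $\vw'$. By Lemma \ref{lem:stuck}, the first sample is a misclassified rare point with probability at least $(d/4) \cdot p/(2d) = p/8$. Such a step leaves $b$ unchanged and moves $v$ by at least $\eta_r/2$. After it, $|v| > \eta_r/4 \geq \kappa b$, so a guard is misclassified by Lemma \ref{lem:stuck}. The second sample is that guard with probability at least $1/4$.
\end{proof}

Let $N_r$, $L_r$, and $J_r$ be the numbers of rare samples, live pairs, and hits in round $r$, summed over all clients. Denote $b_r = b(\vw_r)$. The next lemma is the only place where we use $K_r \geq 2$.

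\begin{lemma} \label{lem:live}
If $\vw_r$ is stuck, then
\begin{equation}
MK_r \leq 3L_r + \frac{4K_r}{d} N_r + \frac{4\kappa M K_r b_{r+1}}{\eta_r}.
\end{equation}
\end{lemma}

\begin{proof}
At most $4N_r/d$ clients draw more than $d/4$ rare points in round $r$. Since $\rho \geq 1$,
\begin{equation}
\frac1M \sum_{m=1}^M b(\vw_{r,K_r}^m) = b_r + \frac{b_{r+1} - b_r}{\rho} \leq b_{r+1},
\end{equation}
so at most $4\kappa M b_{r+1}/\eta_r$ clients have $4\kappa b(\vw_{r,K_r}^m) > \eta_r$. For each remaining client, all $\lfloor K_r/2 \rfloor \geq K_r/3$ pairs are live, because $b$ is nondecreasing during the round. So $L_r \geq \frac{K_r}{3} (M - 4N_r/d - 4\kappa M b_{r+1}/\eta_r)$, which rearranges to the claim.
\end{proof}

To treat iterates and their averages together, fix nonrandom numbers $1 \geq c_0 \geq \cdots \geq c_{R-1} \geq 0$ and define
\begin{equation}
\widetilde{\vw}_t = \sum_{r<t} c_r (\vw_{r+1} - \vw_r), \qquad
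\widetilde{b}_t = b(\widetilde{\vw}_t), \qquad
\widetilde{W}_t = W(\widetilde{\vw}_t), \qquad
\mu_r = \frac{c_r \rho \eta_r}{M}.
\end{equation}
When all $c_r = 1$, we have $\widetilde{\vw}_t = \vw_t$. In general $a_i(\widetilde{\vw}_t)$, $\widetilde{b}_t$, and $\widetilde{W}_t$ are nonnegative and nondecreasing in $t$. For $r < t$, each rare sample of round $r$ contributes at most $\mu_r$ to one coordinate $a_i(\widetilde{\vw}_t)$, and each hit contributes at least $\mu_r/2$ to $\widetilde{b}_t$. Together with the monotonicity of $c_r$, this gives
\begin{equation} \label{eq:b_facts}
\sum_{r<t} \mu_r J_r \leq 2\widetilde{b}_t, \qquad\qquad
c_r b_{r+1} \leq \sum_{l \leq r} c_l (b_{l+1} - b_l) \leq \widetilde{b}_t \quad \text{for } r<t.
\end{equation}

\begin{lemma} \label{lem:truncated}
Fix $s \in \{0, \ldots, R-1\}$ and $\Lambda > 0$. Let $\tau \geq 0$ be a random variable that is determined once $(\eta_s, K_s)$ has been chosen, before the samples of round $s$ are drawn. With probability at least $1 - 2e^{-\Lambda}$, for every $t \in \{s+1, \ldots, R\}$ such that $\vw_s, \ldots, \vw_{t-1}$ are stuck,
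\begin{equation}
\sum_{r=s}^{t-1} N_r \min(\mu_r, \tau) \leq 400 \Lambda \tau + 800\, \widetilde{b}_t.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_r = \min(\mu_r, \tau)$. All sums below run over $s \leq r < t$. We apply Lemma \ref{lem:martingale} twice, with weight $h_r/\tau$ in round $r$ (and weight $0$ if $\tau = 0$). First we apply part (a) to the samples, each of which is rare with probability $p$. Then we apply part (b) to the pairs, using Lemma \ref{lem:hit} for the live ones. With probability at least $1 - 2e^{-\Lambda}$, for all $t$,
\begin{equation} \label{eq:two_martingales}
\sum h_r N_r \leq 2p \sum h_r M K_r + \Lambda\tau, \qquad
\frac{p}{64} \sum h_r L_r \leq \sum h_r J_r + \Lambda\tau.
\end{equation}
Suppose that this event occurs and that $\vw_s, \ldots, \vw_{t-1}$ are stuck. Denoting $X = \sum h_r N_r$,
\begin{align}
X &\Eqmark{i}{\leq} \Lambda\tau + 6p \sum h_r L_r + \frac{8pT}{d} X + 8\kappa p \sum \frac{h_r M}{\eta_r} K_r b_{r+1} \\
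&\Eqmark{ii}{\leq} 385 \Lambda\tau + 384 \sum \mu_r J_r + \frac{8pT}{d} X + 8\kappa p \rho \sum K_r c_r b_{r+1} \\
&\Eqmark{iii}{\leq} 385 \Lambda\tau + 768\, \widetilde{b}_t + \frac{8pT}{d} X + 8\kappa p \rho T\, \widetilde{b}_t \\
&\Eqmark{iv}{\leq} 385 \Lambda\tau + 776\, \widetilde{b}_t + \frac{X}{100}.
\end{align}
Here $(i)$ uses the first inequality of \eqref{eq:two_martingales}, Lemma \ref{lem:live}, and $K_r \leq T$. Step $(ii)$ uses the second inequality of \eqref{eq:two_martingales} and $h_r \leq \mu_r$. Step $(iii)$ uses \eqref{eq:b_facts} and $\sum K_r \leq T$. Step $(iv)$ uses $\kappa p \rho T \leq 1$, which also gives $8pT/d \leq 8/(3\theta^2) \leq 1/100$. Solving for $X$ proves the lemma.
\end{proof}

\begin{lemma} \label{lem:stay_stuck}
With probability at least $1 - 4Re^{-d/\theta}$, the following holds for every $t \in [R]$: if $\vw_0, \ldots, \vw_{t-1}$ are stuck, then $\widetilde{\vw}_t$ is stuck.
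\end{lemma}

\begin{proof}
Let $\Lambda = d/\theta$. For each $s \in \{0, \ldots, R-1\}$, apply Lemma \ref{lem:truncated} once with $\tau = \mu_s$ and once with $\tau = \tau_s := 4\widetilde{W}_s/d$. All $2R$ conclusions hold with probability at least $1 - 4Re^{-\Lambda}$. The rest of the proof is deterministic on this event.

Suppose that $\vw_0, \ldots, \vw_{t-1}$ are stuck and $\widetilde{\vw}_t$ is not. Write $W = \widetilde{W}_t$ and $\tau_* = W/(4d)$. More than $d/2$ types have $a_i(\widetilde{\vw}_t) > \tau_*$, and in particular $W > 0$. Let $s$ be the first index with $\widetilde{W}_s \geq W/16$. Since $\widetilde{W}_0 = 0$, we have $1 \leq s \leq t$. The function $y \mapsto \min(y, \tau_*)$ is nondecreasing and subadditive on $[0, \infty)$, so
\begin{equation} \label{eq:three_terms}
\frac{W}{8} = \frac{d\tau_*}{2} < \sum_{i=1}^d \min(a_i(\widetilde{\vw}_t), \tau_*)
\leq \underbrace{a(\widetilde{\vw}_{s-1})}_{E_1} + \underbrace{N_{s-1} \min(\mu_{s-1}, \tau_*)}_{E_2} + \underbrace{\sum_{r=s}^{t-1} N_r \min(\mu_r, \tau_*)}_{E_3}.
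\end{equation}
By the choice of $s$, we have $E_1 \leq \widetilde{W}_{s-1} < W/16$.

For $E_2$, note that $\mu_{s-1} > 0$, because $\widetilde{W}_s > \widetilde{W}_{s-1}$. Lemma \ref{lem:truncated} for the single round $s-1$, with $\tau = \mu_{s-1}$, gives $N_{s-1}\mu_{s-1} \leq 400\Lambda\mu_{s-1} + 800\,\widetilde{b}_s$. Multiplying by $\min(1, \tau_*/\mu_{s-1})$ and using $\widetilde{b}_s \leq \widetilde{b}_t$,
\begin{equation}
E_2 \leq 400\Lambda\tau_* + 800\,\widetilde{b}_t.
\end{equation}

If $s = t$, then $E_3 = 0$. Otherwise, $W/16 \leq \widetilde{W}_s \leq W$ means that $\tau_* \leq \tau_s \leq 16\tau_*$. Lemma \ref{lem:truncated}, started at round $s$ with $\tau = \tau_s$, gives
\begin{equation}
E_3 \leq \sum_{r=s}^{t-1} N_r \min(\mu_r, \tau_s) \leq 6400\Lambda\tau_* + 800\,\widetilde{b}_t.
\end{equation}
Finally, $\Lambda\tau_* = W/(4\theta)$ and $\widetilde{b}_t \leq W/\theta$, so
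\begin{equation}
E_2 + E_3 \leq \frac{1700 + 1600}{\theta}\, W < \frac{W}{16}.
\end{equation}
Then $E_1 + E_2 + E_3 < W/8$, which contradicts \eqref{eq:three_terms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd_lower}]
The initial point $\vw_0 = \vzero$ is stuck. By Lemma \ref{lem:stay_stuck} with all $c_r = 1$ and induction on $t$, all of $\vw_0, \ldots, \vw_R$ are stuck with probability at least $1 - 4Re^{-d/\theta}$.

A convex combination $\sum_{r=0}^R \omega_r \vw_r$ equals $\widetilde{\vw}_R$ for the choice $c_r = \sum_{l>r} \omega_l$. By a second application of Lemma \ref{lem:stay_stuck} and a union bound, it is also stuck with probability at least $1 - 8Re^{-d/\theta}$.

By Lemma \ref{lem:stuck}, each of these stuck vectors has error at least
\begin{equation}
\frac{p}{4} = \min\left( \frac18, \frac{d}{12\theta^2 \rho T} \right) \geq 2^{-40} \min\left( 1, \frac{1}{\rho\gamma^2 T} \right).
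\end{equation}
Since $d/\theta \geq 2^{-20}/\gamma^2$, the theorem holds with $c = 2^{-40}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd_upper}}

\begin{proof}[Proof of Lemma \ref{lem:perceptron}]
Each local step increases the inner product with $\vw_*$ by at least $\gamma g_{r,k}^m$. So $\|\vw_R\| \geq \langle \vw_R, \vw_* \rangle \geq \gamma Q$.

For a local step from $\vw$ to $\vw'$ with mass $g \leq 1$,
\begin{equation}
\|\vw'\|^2 - \|\vw\|^2 = 2\langle \vw, \vw' - \vw \rangle + \|\vw' - \vw\|^2 \Eqmark{i}{\leq} 2\lambda g + \eta_r e^{-\lambda} + g^2 \leq (2\lambda+1) g + \eta_r e^{-\lambda},
\end{equation}
where $(i)$ applies Lemma \ref{lem:loss}(b) to each point of the batch. Summing over the steps of a client,
\begin{equation}
2\langle \vw_r, \vw_{r,K}^m - \vw_r \rangle \leq \|\vw_{r,K}^m\|^2 - \|\vw_r\|^2 \leq (2\lambda+1) S_r^m + K\eta_r e^{-\lambda}.
\end{equation}
Multiplying by $\rho/M$ and summing over $m$ bounds $2\langle \vw_r, \vw_{r+1} - \vw_r \rangle$, and therefore
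\begin{equation}
\|\vw_{r+1}\|^2 - \|\vw_r\|^2 \leq (2\lambda+1) P_r + \rho K \eta_r e^{-\lambda} + \|\vw_{r+1} - \vw_r\|^2.
\end{equation}
Summing over $r$ and using $\|\vw_R\| \geq \gamma Q$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd_upper}]
Fix a round $r$ and let $D_m = \eta_r K G_m(\vw_r)$, so that $\sum_m D_m = 1/3$. We claim that
\begin{equation} \label{eq:mass_sandwich}
\frac{D_m}{eK} \leq g_{r,k}^m \leq \frac{eD_m}{K} \qquad \text{for all } k<K.
\end{equation}
If this holds for all steps before $k$, then $\|\vw_{r,k}^m - \vw_r\| \leq eD_m \leq 1$, and Lemma \ref{lem:loss}(a) gives it for step $k$. This proves \eqref{eq:mass_sandwich} by induction.

It follows that every mass is at most $1$ and that $1/9 \leq \sum_m S_r^m \leq 1$. Since $\rho \leq M$,
\begin{equation}
\frac{\rho}{9M} \leq P_r \leq 1, \qquad \|\vw_{r+1} - \vw_r\|^2 \leq P_r^2 \leq P_r.
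\end{equation}
Now suppose that $\err(\vw_r) > 0$ for all $r<R$. Then $G(\vw_r) \geq 1/(2Mn)$, so $\rho K \eta_r \leq 2\rho n/3 \leq 6Mn P_r$. Lemma \ref{lem:perceptron} with $\lambda = \log(6Mn)$ gives $\gamma^2 Q^2 \leq (2\lambda+3) Q$. Therefore
\begin{equation}
\frac{\rho R}{9M} \leq Q \leq \frac{2\log(6Mn) + 3}{\gamma^2},
\end{equation}
which bounds the index of the first iterate with zero error.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd_upper}}

\begin{proof}
Since $\eta_r \leq 1/6$, every mass is at most $1$. Fix a round $r$. We compare the mass of each client with the mass it would have if all its gradients were evaluated at $\vw_r$. Define
\begin{equation}
y_k^m = |\ell'(\langle \vw_r, \vx_{r,k}^m \rangle)|, \qquad D_m = \eta_r \sum_{k<K} y_k^m.
\end{equation}
We first show that
\begin{equation} \label{eq:D_compare}
\|\vw_{r,K}^m - \vw_r\| \leq D_m \qquad \text{and} \qquad S_r^m \geq \log(1 + D_m).
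\end{equation}
The map $\Phi(\vw) = \vw - \eta_r \ell'(\langle \vw, \vx_{r,k}^m \rangle) \vx_{r,k}^m$ is $1$-Lipschitz, because $0 \leq \ell'' \leq 1/4$ and so its Jacobian is symmetric with eigenvalues in $[0,1]$. Hence
\begin{equation}
\|\vw_{r,k+1}^m - \vw_r\| \leq \|\Phi(\vw_{r,k}^m) - \Phi(\vw_r)\| + \|\Phi(\vw_r) - \vw_r\| \leq \|\vw_{r,k}^m - \vw_r\| + \eta_r y_k^m,
\end{equation}
which gives the first part of \eqref{eq:D_compare}. For the second part, let $s_k = \sum_{l<k} g_{r,l}^m$. Since $\|\vw_{r,k}^m - \vw_r\| \leq s_k$, Lemma \ref{lem:loss}(a) gives $g_{r,k}^m \geq e^{-s_k} \eta_r y_k^m$. So $e^{s_{k+1}} \geq e^{s_k}(1 + g_{r,k}^m) \geq e^{s_k} + \eta_r y_k^m$, and we sum over $k$.

Next we compute moments. Let $\E_r$ denote expectation given $\vw_r$, before $Z_r$ is drawn. Write $G = G(\vw_r)$ and $\nu = \E_r Z_r$, so that $\rho KG \leq \nu \leq 2\rho KG$. By Lemma \ref{lem:inverse},
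\begin{equation} \label{eq:eta_moments}
\E_r \eta_r \geq \frac{1}{6(1+\nu)}, \qquad \E_r \eta_r^2 \leq \frac{1}{6(1+\nu)^2} \leq \frac{\E_r \eta_r}{1 + \rho KG}.
\end{equation}
Given $\vw_r$, the variables $y_k^m$ are independent of each other and of $\eta_r$, with mean $G$ and variance at most $G$. Denote $\mu = \E_r D_m = KG\, \E_r \eta_r$. Using \eqref{eq:eta_moments} and $1 \leq \rho \leq M$,
\begin{equation}
\E_r D_m^2 \leq KG (KG + 1)\, \E_r \eta_r^2 \leq \mu, \qquad
\E_r \Big( \frac{\rho}{M} \sum_m D_m \Big)^2 \leq \rho KG \Big( \rho KG + \frac{\rho}{M} \Big) \E_r \eta_r^2 \leq \rho\mu.
\end{equation}
Combining these with \eqref{eq:D_compare} and $\log(1+D) \geq D - D^2/2$,
\begin{equation} \label{eq:round_moments}
\E_r P_r \geq \frac{\rho\mu}{2} \Eqmark{i}{\geq} \frac{1}{36} \min(1, \rho KG), \qquad
\E_r \|\vw_{r+1} - \vw_r\|^2 \leq \rho\mu \leq 2\, \E_r P_r,
\end{equation}
where $(i)$ uses $\rho\mu \geq \rho KG / (6(1 + 2\rho KG))$.

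Now take expectations in Lemma \ref{lem:perceptron} with $\lambda = \log(\rho KR)$. By Jensen's inequality and \eqref{eq:round_moments},
\begin{equation}
\gamma^2 (\E Q)^2 \leq (2\lambda + 3)\, \E Q + 1.
\end{equation}
Considering the cases $\E Q \geq 1$ and $\E Q < 1$ and using $\gamma \leq 1$, we get $\E Q \leq (2\lambda+4)/\gamma^2$. By \eqref{eq:round_moments} again,
\begin{equation}
\E \min(1, \rho K G(\vw_{\hat{r}})) \leq \frac{36\, \E Q}{R} \leq \frac{72(\lambda+2)}{\gamma^2 R}.
\end{equation}
By Markov's inequality, with probability at least $3/4$ the minimum is strictly smaller than $288(\lambda+2)/(\gamma^2 R) \leq 1$. It then equals $\rho K G(\vw_{\hat{r}})$, and the result follows from $\err \leq 2G$.
\end{proof}

\section{Auxiliary Lemmas}
The following facts are standard, and we include their short proofs.

\begin{lemma} \label{lem:loss}
For all real $s, s', \lambda$: (a) $|\ell'(s')| \leq e^{|s'-s|} |\ell'(s)|$, and (b) $s|\ell'(s)| \leq \lambda |\ell'(s)| + e^{-\lambda}/2$.
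\end{lemma}

\begin{proof}
Part (a) holds because $\log |\ell'(s)| = -\log(1+e^s)$ is $1$-Lipschitz. Part (b) is immediate for $s \leq \lambda$. For $s > \lambda$, we have $(s-\lambda)|\ell'(s)| \leq (s-\lambda) e^{-s} \leq e^{-\lambda-1} \leq e^{-\lambda}/2$.
\end{proof}

\begin{lemma} \label{lem:martingale}
Let $\xi_1, \xi_2, \ldots \in \{0,1\}$ be adapted to a filtration $(\mathcal{F}_j)$, let $h_j, \pi_j \in [0,1]$ be $\mathcal{F}_{j-1}$-measurable, and let $\Lambda > 0$.
\begin{enumerate}
\item[(a)] If $\Pr(\xi_j = 1 \mid \mathcal{F}_{j-1}) \leq \pi_j$ for all $j$, then with probability at least $1 - e^{-\Lambda}$, for all $t$, $\sum_{j \leq t} h_j \xi_j \leq 2\sum_{j \leq t} h_j \pi_j + \Lambda$.
\item[(b)] If $\Pr(\xi_j = 1 \mid \mathcal{F}_{j-1}) \geq \pi_j$ for all $j$, then with probability at least $1 - e^{-\Lambda}$, for all $t$, $\frac12 \sum_{j \leq t} h_j \pi_j \leq \sum_{j \leq t} h_j \xi_j + \Lambda$.
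\end{enumerate}
\end{lemma}

\begin{proof}
For $h \in [0,1]$, we have $e^h - 1 \leq 2h$ and $1 - e^{-h} \geq h/2$. In case (a) this gives $\E[e^{h_j\xi_j} \mid \mathcal{F}_{j-1}] \leq e^{2h_j\pi_j}$, and in case (b) it gives $\E[e^{-h_j\xi_j} \mid \mathcal{F}_{j-1}] \leq e^{-h_j\pi_j/2}$. So $\exp(\sum_{j \leq t} h_j(\xi_j - 2\pi_j))$ and $\exp(\sum_{j \leq t} h_j(\pi_j/2 - \xi_j))$ are nonnegative supermartingales starting at $1$ in the respective cases. By Ville's maximal inequality, such a process ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. Sequences of random length are covered by setting $h_j = \pi_j = \xi_j = 0$ after the end.
\end{proof}

\begin{lemma} \label{lem:inverse}
Let $Z$ be a sum of independent random variables in $[0,1]$, with $\E Z = \nu > 0$. Then $\E(1+Z)^{-1} \geq (1+\nu)^{-1}$ and $\E(1+Z)^{-2} \leq 6(1+\nu)^{-2}$.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. For the second, let $Y$ be Poisson with mean $\nu$. For $s \geq 0$ and $y \in [0,1]$, convexity gives $e^{-sy} \leq 1 - (1-e^{-s})y$. So $\E e^{-sZ} \leq \exp(-\nu(1-e^{-s})) = \E e^{-sY}$. Since $(1+Z)^{-2} = \int_0^\infty s e^{-s} e^{-sZ}\, ds$,
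\begin{equation}
\E \frac{1}{(1+Z)^2} \leq \E \frac{1}{(1+Y)^2} \leq \E \frac{2}{(Y+1)(Y+2)} \leq \frac{2}{\nu^2}.
\end{equation}
The left side is also at most $1$, and $(1+\nu)^2 \min(1, 2/\nu^2) \leq (1+\sqrt{2})^2 \leq 6$.
\end{proof}

\end{document}
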